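\documentclass[a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\reg}{\textup{\texttt{regular}}}
\newcommand{\softreg}{\textup{\texttt{soft\_regular}}}
\newcommand{\gcc}{\textup{\texttt{gcc}}}
\newcommand{\card}[1]{\left| #1 \right|}
\newcommand{\der}{\Rightarrow^{*}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\vol}{{\rm vol}}
\renewenvironment{proof}{\noindent{\bf Proof.}}{\mbox{}\hfill$\Box$\par\medskip}

\title{No Runaway Warming \\ (Softening the Regular Constraint with Cascading Edits)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Any fixed finite set of string rewriting rules with positive integer costs
defines an edit distance, in which a rule may act on the result of earlier
ones. We prove that this distance is computable in polynomial time whenever
the rules can turn every symbol into every other symbol. This covers every
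such distance that is finite on all pairs of strings. Under the same
assumption, the soft regular constraint can be made domain consistent in time
linear in the number of variables, and polynomial in the size of the automaton
and in the largest allowed violation. Under the Exponential Time Hypothesis
the exponent must depend on the rules. However, distances that are finite
everywhere can be approximated within any fixed factor above one in cubic time.
\end{abstract}

\section{Introduction}
\label{intro}

An over-constrained problem can be modeled in Constraint Programming by giving
each soft constraint a cost variable that bounds its violation
\cite{petit}. The modeler chooses how violation is measured, but the choice
is limited to the measures for which a filtering algorithm is available.

Van Hoeve, Pesant and Rousseau \cite{warming} defined a soft version of the
\reg\ constraint \cite{pesant} for an arbitrary distance between strings.
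They gave filtering algorithms for two distances, Hamming and Levenshtein, by
adding arcs to a layered graph. Later work required the repaired string to
keep its length \cite{he}, and treated context-free grammars \cite{knw}, again
for these two distances. A planner who repairs a roster has many other moves,
such as exchanging two shifts, moving a weekend or merging two stretches. Each
is a rule that replaces a short string by another at some cost. The natural
measure of violation is then the cost of a cheapest sequence of moves.

The difficulty is that moves cascade: one acts on the result of another. A
finite set of rules can simulate a Turing machine in this way. For this
reason, general rules are usually studied under the restriction that nothing
is edited twice \cite{ukkonen,navarro}, which changes the distance and can
break the triangle inequality. Without the restriction, polynomial algorithms
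are known for particular operations, notably swaps of adjacent symbols
\cite{lowrance,wagner} and duplications and contractions of symbols
\cite{pinhas}. Giraud and Jacquemard \cite{giraud} consider rules that turn a
string into one symbol or conversely. They show that such distances are not
computable in general, and they compute restricted combinations. Epifanio et
al.\ \cite{epifanio} allow substitutions of two or more consecutive symbols,
with costs given in the input, and obtain PSPACE-complete and
NEXPTIME-complete problems.

We show that cascades are tractable under one mild condition. Fix a finite
set of rules with positive integer costs, and suppose that they can turn every
symbol into every other symbol. The rules are otherwise arbitrary. We prove
the following.
\begin{itemize}
\item The distance between two strings is computable in polynomial time
(Theorem~\ref{thm:main}).
\item The soft \reg\ constraint can be made domain consistent in time linear
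in the number of variables, and polynomial in the size of the automaton and in
the largest allowed violation (Theorem~\ref{thm:filter}). If all rules preserve
length, the time is within a constant factor of the bound known for the
Hamming distance (Theorem~\ref{thm:linear}).
\item Under the Exponential Time Hypothesis, no single exponent serves all
sets of rules (Theorem~\ref{thm:lower}). If the distance is finite everywhere,
it nevertheless has an approximation scheme that is cubic in the length of the
strings (Theorem~\ref{thm:approx}).
\end{itemize}

The proof draws a sequence of edits as a planar graph. When the sequence is
optimal, every set of edits in it costs at most a constant times the size of its
boundary. The graph then has logarithmic depth, and all graphs of that depth
can be searched in polynomial time.

The closest technique is that of Dahlhaus and Warmuth \cite{dw}, who use paths
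of logarithmic length in planar derivation graphs to parse grammars in which
every rule lengthens the string. Our rules may lengthen, shorten and undo one
another, so the short paths have to come from optimality, and they need not
follow the direction of time. The step from a linear isoperimetric inequality
to logarithmic depth is familiar from hyperbolic groups \cite{gersten}.
Diagrams of least area are computed for some specific group presentations in
\cite{ivanov,riley}. In that setting the cells need no order in time, whereas
our algorithm must guarantee one.

Section~\ref{background} fixes the terminology. Section~\ref{distance} shows
how to compute the distance, and Section~\ref{reg} derives the filtering
algorithms. Section~\ref{limits} proves the lower bound and discusses the
assumptions. We conclude in Section~\ref{conclusion}.

\section{Background}
\label{background}

A constraint is \emph{domain consistent} if every value in the domain of each
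of its variables occurs in a tuple of the constraint that lies within the
current domains. We write $M=(Q,\Sigma,\delta,q_0,F)$ for a deterministic
finite automaton, $L(M)$ for its language and $\card{\delta}$ for its number
of transitions. The empty string is $\varepsilon$.

\begin{definition}[Edit system]
An \emph{edit system} $R$ over a finite alphabet $\Sigma$ is a finite set of
rules $r=(u\to v)$, with $u,v\in\Sigma^*$ and positive integer costs $c(r)$.
A \emph{step} replaces one occurrence of $u$ in a string by $v$. A
\emph{derivation} is a sequence of steps, and its cost is the sum of their
costs. We write $\sigma\der\tau$ if there is a derivation from $\sigma$ to
$\tau$. The distance $d_R(\sigma,\tau)$ is the least cost of such a derivation,
or $\infty$ if there is none.
\end{definition}
The distance need not be symmetric. It extends to languages by minimizing over
their members. We let $\ell$ be the largest value of $\card{u}+\card{v}$ and
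$c_{\max}$ the largest cost. Throughout, $R$ and $\Sigma$ are fixed, constants
in running times may depend on them, and arithmetic takes unit time.

\begin{example}
Let $\Sigma=\{{\tt W},{\tt O}\}$ stand for working days and days off. Changing
a symbol costs 3, and swapping two adjacent symbols costs 1. The distance from
{\tt OWWW} to {\tt WWWO} is 3, by three overlapping swaps. If nothing may be
edited twice, the cheapest repair costs 6.
\end{example}

\begin{definition}[Admissible system]
An edit system is \emph{substitutive} if $a\der b$ for all $a,b\in\Sigma$.
Strings $\sigma$ and $\tau$ are \emph{equivalent} if $\sigma\der\tau$ and
$\tau\der\sigma$. The system has \emph{finite index} if there are finitely
many equivalence classes. It is \emph{admissible} if it is substitutive or has
finite index.
\end{definition}
If $d_R$ is finite everywhere, for instance because single symbols can be
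inserted and deleted, then $R$ has both properties. Adding a rule $u\to v$ of
finite cost $d_R(u,v)$ does not change the distance. We may therefore assume
that a substitutive system contains the rule $a\to b$ for all distinct
$a,b\in\Sigma$.

\section{Edit Distance with Cascading Rules}
\label{distance}

Sections~\ref{graph} and~\ref{shallow} apply to every finite set of rules with
nonnegative costs. Positive costs and admissibility are needed from
Section~\ref{optimal} onwards.

\subsection{Graph Representation}
\label{graph}

We use a variant of the pictures of semigroup theory \cite{guba}. Let $\#$ be
a new symbol and $\Gamma=\Sigma\cup\{\#\}$. For $w=a_1\cdots a_m$ put
$\hat w=\#a_1\#\cdots a_m\#$, so that $\hat\varepsilon=\#$. Occurrences of
$\hat u$ in $\hat w$ correspond exactly to occurrences of $u$ in $w$. Hence we
may view a step as replacing $\hat u$ by $\hat v$, both of which are nonempty.

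A \emph{token} is an individual occurrence of a symbol in a derivation so
encoded. A step consumes all tokens of $\hat u$ and creates all tokens of
$\hat v$. Tokens whose symbol is in $\Sigma$ are called \emph{letters}.

The \emph{type} $(u,v)$ is a cyclic sequence of \emph{ports}. It has an
\emph{input} for each symbol of $\hat u$, from left to right, followed by an
\emph{output} for each symbol of $\hat v$, from right to left. An input for
the symbol $a$ is labeled $a$ and an output is labeled $\bar a$. We put
$\bar{\bar a}=a$.

\begin{definition}[Diagram]
A \emph{diagram} from $\sigma$ to $\tau$ is a connected directed multigraph
embedded in the sphere, possibly with loops. One vertex, the \emph{root}, has
type $(\tau,\sigma)$. Every other vertex, called a \emph{cell}, has a rule
$u\to v$ and type $(u,v)$. The ends of arcs at a vertex are its ports, in
clockwise order. Every arc leads from an output $\bar a$ to an input $a$, for
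some $a\in\Gamma$.
\end{definition}
The cost of a diagram, or of a set of cells, is the sum of the costs of its
rules. The \emph{depth} is the largest distance from the root to a vertex,
ignoring directions.

Not every diagram describes a derivation, since its cells may depend on one
another cyclically. We exclude this by a condition on faces. A \emph{corner}
is the angle between two consecutive ports of a vertex. It is \emph{marked} if
it is at the root, between two inputs, or between two outputs. A diagram is
\emph{proper} if every face has a marked corner.

\begin{lemma}\label{lem:diagram}
Every derivation from $\sigma$ to $\tau$ has a proper diagram whose cells are
its steps and whose arcs are its tokens. Conversely, every proper diagram from
$\sigma$ to $\tau$ yields a derivation from $\sigma$ to $\tau$ of the same cost.
\end{lemma}
\begin{proof}
Draw the derivation in the plane with time running downwards, each token being
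a curve from the step that creates it to the step that consumes it. Join the
initial and final tokens to a root at infinity. All vertices have the required
types. The graph is connected, as following inputs backwards leads to the root.
The boundary of a face without a marked corner would be a directed closed walk
among the cells. This is impossible, because arcs between cells go forward in
time.

Now take a proper diagram. We first show that no directed circuit avoids the
root. Otherwise choose such a circuit $Z$ for which the open disc $\Delta$
that it bounds, on the side without the root, is inclusion-minimal. If
$\Delta$ contains no arc, it is a face with no marked corner. So it contains an
arc. Every cell has an input and an output, so we can extend this arc forwards
and backwards until we reach $Z$ or repeat a vertex. We obtain either a
directed circuit, or a directed path across $\Delta$ that forms one together
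with part of $Z$. In both cases the circuit bounds a smaller disc, a
contradiction. It follows that every directed walk can be extended until it
enters the root.

We prove by induction on the number of cells that a diagram with no directed
circuit avoiding the root yields a derivation. If there are no cells, the arcs
match the outputs of the root to its inputs without crossings. This forces
$\sigma=\tau$.

Otherwise some cell $p$, with rule $u\to v$, receives all its inputs from the
root. Let $e$ and $e'$ be arcs that enter consecutive inputs of $p$, in this
order. They form a closed curve. Let $\Delta$ be the side containing the
corner of $p$ between them, so that no arc at $p$ lies in $\Delta$. A directed
walk from $p$ to the root stays on the other side. Hence that side contains an
input of the root. It contains all of them, since the inputs of the root are
consecutive and $e,e'$ leave from outputs. An arc in $\Delta$ could be extended
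to a walk that enters $p$ or the root from within $\Delta$, and we have
excluded both. So $\Delta$ is a face bounded by $e$ and $e'$. These arcs
therefore leave adjacent outputs of the root in the opposite clockwise order,
which means that $e$ is immediately to the left of $e'$ in $\hat\sigma$.

Thus the inputs of $p$ form an occurrence of $\hat u$ in $\hat\sigma$. Apply
the rule there, obtaining $\sigma'$. Contract one of the arcs entering $p$ and
delete the others. The result is a diagram from $\sigma'$ to $\tau$ with one
cell fewer, to which the induction hypothesis applies.
\end{proof}

\subsection{Diagrams of Bounded Depth}
\label{shallow}

We encode a diagram by a spanning tree and a system of parentheses, as is
classical for planar maps \cite{mullin}. The point is that a fixed
context-free grammar can then check properness. Put
$P=8\card{R}(\ell+1)^2+1$.

\begin{lemma}\label{lem:shallow}
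Let $A$ and $A'$ be nondeterministic finite automata with $N$ states in total,
and let $h\ge1$. The least cost of a proper diagram of depth at most $h$ from
a string of $L(A)$ to a string of $L(A')$ can be computed in $O(N^3P^{3h})$ time.
\end{lemma}
\begin{proof}
A diagram has depth at most $h$ exactly when it has a spanning tree of height
at most $h$. Consider any tree $T$ with a root and cells as in a diagram, in
which some ports carry the arcs of $T$ and the others are \emph{free}. Walk
around $T$, turning clockwise at each vertex and starting at the corner before
the first input of the root. Write down the label of each free port, and a
symbol $\bullet$ for each marked corner. We call the result the
\emph{contour} of $T$.

Cutting the sphere along $T$ leaves a disc, with the corners and free ports on
its boundary in this order. So the diagrams with spanning tree $T$ correspond
to the non-crossing perfect matchings of the free ports that pair each label
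$b$ with a label $\bar b$. One face contains the corners enclosed by no pair,
among them the marked starting corner. Each pair gives one further face,
containing the corners for which it is the innermost enclosing pair. Hence $T$
extends to a proper diagram if and only if its contour is generated by
\begin{equation}\label{eq:grammar}
U\;\to\;\varepsilon\;\mid\;\bullet\;\mid\;UU\;\mid\;b\,U\bullet U\,\bar b
\qquad(b\in\Gamma\cup\bar\Gamma).
\end{equation}

Next we describe all contours. A root alone, with ports $b_1,\dots,b_m$, has
contour $\bullet b_1\bullet b_2\cdots\bullet b_m$. For $\sigma\in L(A)$ and
$\tau\in L(A')$, these words are recognized by an automaton $A_0$ with $O(N)$
states, which runs $A'$ forwards and then $A$ backwards. For a rule $r$ and a
port $i$ of its type, let $W(r,i)$ list the marked corners and the other ports
met in one clockwise turn from $i$. Suppose port $i$ has label $\bar b$.
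Attaching a cell with rule $r$ by this port to a free port $b$ replaces that
occurrence of $b$ in the contour by $W(r,i)$. Call this an \emph{expansion}.
The contours of trees of height at most $h$ arise from $L(A_0)$ by expansions
nested at most $h$ deep.

They are recognized by a weighted automaton whose state is a state of $A_0$
together with a stack of at most $h$ suffixes of words $W(r,i)$. If the top
suffix is empty, it is popped. Otherwise the automaton takes the next symbol
from the top suffix, or from a transition of $A_0$ if the stack is empty. It
either reads this symbol at weight 0, or expands it by pushing a suitable
$W(r,i)$ at weight $c(r)$. It starts and accepts as $A_0$ does, with an empty
stack. Accepting runs describe exactly the trees above, and the weight of a run
is the cost of its tree. A type has at most $2\ell+2$ ports, and $W(r,i)$ has
at most $4\ell+4$ suffixes. So the number of states is $s=O(NP^h)$.

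It remains to find a lightest accepting run whose word is generated by
(\ref{eq:grammar}). Let the moves that read nothing read a dummy symbol, which
$U$ may also generate, and put the grammar in binary form. Its product with
the automaton has $O(s^2)$ nonterminals and $O(s^3)$ productions, with
nonnegative weights. Knuth's generalization of Dijkstra's algorithm
\cite{knuth} finds a lightest derivation from each nonterminal of such a
grammar. With a Fibonacci heap it takes $O(s^3)$ time.
\end{proof}

\subsection{Diagrams of Optimal Derivations}
\label{optimal}

For a set $S$ of cells, let $\partial S$ be the set of arcs with exactly one
end in $S$. Our aim is to replace $S$ at a cost proportional to
$\card{\partial S}$. The steps of $S$ may alternate with the other steps and
exchange tokens with them many times. We cannot simply regard them as one
derivation and substitute another.

\begin{lemma}\label{lem:subst}
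Let $R$ be substitutive, and let $S$ be a set of length-preserving steps in a
derivation. Suppose $S$ consumes $m$ letters that it did not create. Then there
is a derivation between the same strings that consists of the steps outside
$S$ and at most $m$ substitutions.
\end{lemma}
\begin{proof}
For each step of $S$ and each $j$, link the $j$th letter it consumes to the
$j$th letter it creates. The links form $m$ disjoint chains. Omit the steps of
$S$, and let the first letter of each chain stand for the whole chain. At the
time of its last link, substitute the final symbol of the chain if it differs.
A step outside $S$ consumes a letter of a chain only if it is the last one, so
every such step remains applicable. The final string is unchanged for the same
reason.
\end{proof}

Suppose now that $R$ has finite index. Choose $B$ such that every string is
equivalent to one of length at most $B$, and put $B'=(\ell+3)(B+1)$. Form
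$R^+$ by adding to $R$ the rule $s\to s'$, of cost $d_R(s,s')$, whenever
$s\der s'$ and $\card{s},\card{s'}\le B'$. This includes rules $s\to s$ of cost
0. Clearly $d_{R^+}=d_R$. Let $C\ge1$ bound the costs of the added rules.

\begin{lemma}\label{lem:index}
Let $R$ have finite index, and let $S$ be a set of cells in the diagram of a
derivation. There is an $R^+$-derivation between the same strings whose
diagram keeps the vertices outside $S$ and the arcs between them, and has at
most $\card{\partial S}$ other cells. Each of these costs at most $C$ and is
adjacent to a kept vertex.
\end{lemma}
\begin{proof}
Call a token \emph{internal} if both its ends are in $S$. In an intermediate
encoded string, a \emph{block} is a maximal substring of internal tokens that
begins and ends with $\#$. Blocks are disjoint and have the form $\hat w$. We
replay the derivation under the following invariant: the new string is the old
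string with each block $\hat w$ replaced by some $\hat s$, where
$\card{s}\le B$ and $s\der w$. The initial and final strings have no blocks,
so they are preserved.

A step outside $S$ consumes and creates only non-internal tokens, at least one
of each. It leaves the blocks unchanged, and we copy it. A step of $S$ whose
tokens are all internal rewrites the inside of one block. We skip it, which
preserves the invariant.

At most $\card{\partial S}$ steps remain. Take one, with rule $u\to v$. Let
$f=\lambda\hat u\lambda'$ be the longest substring around the consumed tokens
that begins and ends with $\#$ and has only internal tokens in $\lambda$ and
$\lambda'$. The step turns it into $f'=\lambda\hat v\lambda'$. By maximality,
each block before the step is inside $f$ or disjoint from it. The same holds
for $f'$ after the step, and the blocks outside are unchanged.

The symbols $\#$ of $f$ fall into at most $\ell+3$ parts, each a block or a
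single non-internal token. Indeed $\hat u$ has at most $\ell+1$ such symbols,
and $\lambda$ and $\lambda'$ add at most one part each. Consecutive parts are
separated by one letter. So $f$ is represented in the new string by some
$\hat s$ with $\card{s}\le B'$. Obtain $\hat s'$ from $f'$ by replacing each
block by the encoding of an equivalent string of length at most $B$. By the same
count, $\card{s'}\le B'$. Writing $f=\hat w$ and $f'=\hat w'$, we have
$s\der w\der w'\der s'$. We apply the added rule $s\to s'$, which restores the
invariant.

The only non-internal tokens in $f$ and $f'$ are those of the step itself.
Hence arcs between vertices outside $S$ are untouched, and the new cell
inherits the arcs of $\partial S$ at the old one.
\end{proof}

\begin{lemma}\label{lem:iso}
For every admissible $R$ there is a constant $C\ge1$ such that, in the diagram
of a minimum-cost derivation between two strings, every set $S$ of cells
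satisfies
\begin{equation}\label{eq:iso}
\cost(S)\le C\card{\partial S}.
\end{equation}
\end{lemma}
\begin{proof}
If $R$ has finite index, this follows from Lemma~\ref{lem:index}, because the
new derivation is no cheaper than the old one. So let $R$ be substitutive. All
strings of equal length are then equivalent.

Suppose one rule increases the length by $\alpha>0$ and another decreases it
by $\beta>0$. After suitable substitutions, either rule applies to any string
of length $m\ge\ell$. We can thus go from length $m$ to length
$m+\alpha\beta$ and back. Every string is therefore equivalent to one shorter
than $\ell+\alpha\beta$, and $R$ has finite index.

Otherwise all changes of length have the same sign. The total change caused
by $S$ is the number of letters leaving $S$ minus the number entering it. So
at most $\card{\partial S}$ steps of $S$ change the length. Let $S'$ consist
of the other steps of $S$. A letter that enters $S'$ lies in $\partial S$ or is
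created in $S\setminus S'$, so there are at most $(\ell+1)\card{\partial S}$ of
them. By Lemma~\ref{lem:subst} and optimality,
$\cost(S')\le c_{\max}(\ell+1)\card{\partial S}$. Thus
$C=c_{\max}(\ell+2)$ will do.
\end{proof}

Let $\kappa=(2\ell+2)C$. Write $\vol(S)$ for the total number of ports of the
cells in $S$, and $S_j$ for the set of cells at distance at least $j$ from the
root.

\begin{lemma}\label{lem:decay}
Let $R$ be admissible. In the diagram of a minimum-cost derivation, of cost $d$,
\[
\vol(S_{j+1})\le(2\ell+2)\,d\,e^{-j/(\kappa+1)}\qquad\text{for all }j\ge0.
\]
\end{lemma}
\begin{proof}
A cell costs at least 1 and has at most $2\ell+2$ ports. So
$\vol(S)\le(2\ell+2)\cost(S)$, which settles $j=0$. For $j\ge1$, each arc of
$\partial S_{j+1}$ uses a port of a cell in $S_j\setminus S_{j+1}$. By
(\ref{eq:iso}),
\[
\vol(S_{j+1})\le\kappa\card{\partial S_{j+1}}
\le\kappa\bigl(\vol(S_j)-\vol(S_{j+1})\bigr).
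\]
Hence the volume shrinks at each level by a factor
$\kappa/(\kappa+1)\le e^{-1/(\kappa+1)}$.
\end{proof}

\subsection{Cost Evaluation}

We can now prove the main result. Put $\gamma=3(\kappa+1)\ln P$, a constant
that depends only on $R$.

\begin{theorem}\label{thm:main}
Let $R$ be a fixed admissible edit system.
\begin{enumerate}
\item Given nondeterministic finite automata $A,A'$ with $N$ states in total and
an integer $k\ge1$, we can compute $d_R(L(A),L(A'))$, or report that it exceeds
$k$, in $O(N^3k^\gamma)$ time.
\item Given strings $\sigma,\tau$ of total length $n$, we can compute
$d_R(\sigma,\tau)$ in $O(n^{3+\gamma})$ time.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:shallow} with
$h=\lfloor(\kappa+1)\ln((2\ell+2)k)\rfloor+1$, so that $P^{3h}=O(k^\gamma)$.
By Lemma~\ref{lem:diagram}, the value found is at least the distance. Suppose
the distance is at most $k$, and take a derivation that attains it.
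Lemma~\ref{lem:decay} gives $\vol(S_{h+1})<1$. Its diagram therefore has depth
at most $h$, and the value found equals the distance.

For two strings, apply (\ref{eq:iso}) to the set of all cells. The root has
$2n+2$ ports, so a finite distance is at most $C(2n+2)$. Use this number as $k$.
\end{proof}

Suppose $R$ contains all insertions and deletions of single symbols, at cost
at most $I$. Then we may take $B=0$ and $C=2I(\ell+3)$. This gives, with an
absolute constant,
\begin{equation}\label{eq:exponent}
\gamma=O\bigl(I\ell^2\log(\ell\card{R})\bigr).
\end{equation}

If a small error is allowed, we can discard the deep layers of the diagram, in
the spirit of Baker's method \cite{baker}. The exponent of $N$ then no longer
depends on $R$, however large the distance is.

\begin{theorem}\label{thm:approx}
Let $R$ be a fixed edit system of finite index. There is a constant $\gamma'$
such that, for $A,A'$ as above and $0<\eta\le1$, we can compute a number between
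$d=d_R(L(A),L(A'))$ and $(1+\eta)d$ in $O(N^3\eta^{-\gamma'})$ time.
\end{theorem}
\begin{proof}
Let $j=\lceil(\kappa+1)\ln(\kappa/\eta)\rceil$, and apply
Lemma~\ref{lem:shallow} to $R^+$ with $h=j+1$. This takes the stated time, and
the result is at least $d$ by Lemma~\ref{lem:diagram}. If $d$ is finite, take
an optimal $R$-derivation and apply Lemma~\ref{lem:index} to $S_{j+1}$.
Shortest paths from the root to the kept cells avoid $S_{j+1}$, so they
survive. The new diagram thus has depth at most $j+1$. By
Lemma~\ref{lem:decay}, its cost is at most
$d+C\,\vol(S_{j+1})\le d+\kappa d\,e^{-j/(\kappa+1)}\le(1+\eta)d$.
\end{proof}

\section{Soft Regular Constraint}
\label{reg}

\subsection{Cost Definition}

Let ${\bf x}=\langle x_1,\dots,x_n\rangle$ be variables with domains
$D_i\subseteq\Sigma$, and let $z$ have a finite domain
$D_z\subseteq\mathbb{N}$. We take $z$ to be an upper bound on the violation,
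as in the soft \gcc\ of \cite{warming}.

\begin{definition}[Rule-based soft regular constraint]
The constraint $\softreg[R]({\bf x},M,z)$ consists of the pairs
$(\sigma,\tilde z)$ with $\sigma\in D_1\times\dots\times D_n$,
$\tilde z\in D_z$ and $d_R(\sigma,L(M))\le\tilde z$.
\end{definition}

Let $\mu$ be the least value of $d_R(\sigma,L(M))$ over the current domains,
and let $\mu(i,a)$ be the least value when $x_i=a$. The constraint is domain
consistent if and only if
\[
\mu\le\min D_z\qquad\text{and}\qquad
\mu(i,a)\le\max D_z\quad\text{for all $i$ and $a\in D_i$}.
\]
To achieve domain consistency it thus suffices to compute those of these
numbers that do not exceed $\max D_z$.

\subsection{Cost-Based Filtering}

Following \cite{warming}, we add relaxation arcs to the layered graph of $M$.
Here an arc stands for a whole cascade, and Theorem~\ref{thm:main} supplies its
cost.

\begin{theorem}\label{thm:filter}
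Let $R$ be a fixed admissible edit system and $k=\max(1,\max D_z)$. Then
$\softreg[R]({\bf x},M,z)$ can be made domain consistent in
$O(n\card{Q}^5k^{\gamma+5})$ time.
\end{theorem}
\begin{proof}
Let $L_{pq}$ be the set of strings that lead $M$ from state $p$ to state $q$.
Create nodes $q^j$ for $q\in Q$ and $0\le j\le n$. Whenever
$0\le j'-j\le\ell k$, add an arc $(p^j,q^{j'})$ of cost
$d_R(D_{j+1}\cdots D_{j'},L_{pq})$, provided this cost is at most $k$. An empty
product of domains is $\{\varepsilon\}$.

A path from $q_0^0$ to a final state in layer $n$ gives, by concatenation, an
assignment and a derivation into $L(M)$ of the same cost. Conversely, take a
derivation of cost at most $k$ from an assignment $\sigma$ into $L(M)$. It has
at most $k$ steps, so it consumes at most $\ell k$ letters of $\sigma$. The
other letters cut every intermediate string into segments, and each step acts
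within one segment. Use one arc for each segment and one for each unconsumed
letter, with the states visited by $M$ on the final string. This gives a path
of no greater cost. Hence $\mu$ is the cost of a shortest such path, whenever
either number is at most $k$.

The same holds for $\mu(i,a)$ after $D_i$ is replaced by $\{a\}$. That affects
only the arcs with $j<i\le j'$, and each path uses exactly one of them. So
we minimize over these arcs the sum of three terms: the distance to the tail,
the cost of the arc when $D_i=\{a\}$, and the distance from the head to a final
state in layer $n$.

There are $O(nk\card{Q}^2)$ arcs, each with $O(k)$ pairs $(i,a)$ to consider.
Each cost takes $O((k+\card{Q})^3k^\gamma)$ time by Theorem~\ref{thm:main}.
This dominates the shortest path computations, which proceed layer by layer.
\end{proof}

If $d_R$ is finite everywhere and $L(M)\ne\emptyset$, every violation is
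$O(n+\card{Q})$, so $k$ can be capped at that value. To make the repaired
string keep length $n$, as in \cite{he}, multiply $M$ by a length counter. Since
$\Sigma$ is fixed, the conjunction of a \reg\ and a global cardinality
constraint also has an automaton of polynomial size, and can be softened as a
whole.

\subsection{Length-Preserving Rules}

In rostering the horizon is fixed, and many moves preserve length. For such
rules the dependence on $D_z$ disappears. We recover the bound of
\cite{warming} for the Hamming distance, using crossing sequences
\cite{hennie}.

\begin{theorem}\label{thm:linear}
Let $R$ be a fixed substitutive edit system whose rules all preserve length.
Then $\softreg[R]({\bf x},M,z)$ can be made domain consistent in
$O(n\card{\delta})$ time.
\end{theorem}
\begin{proof}
Each step acts on an interval of positions. In a minimum-cost derivation, let
$t_i$ be the number of steps that act on position $i$, with $t_i=0$ outside
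$[1,n]$. We first bound $t_i$ by a constant.

Fix $i$ and let $J=[i-m,i+m]$ and $T_m=\sum_{j\in J}t_j$. Let $S$ be the set
of steps inside $J$. At most $e=T_{m+1}-T_m$ other steps meet $J$, as each acts
on a position next to $J$. So at most $\card{J}+\ell e$ letters enter $S$.
Lemma~\ref{lem:subst} and optimality give
$\card{S}\le c_{\max}(\card{J}+\ell e)$. With $E=\ell(\ell c_{\max}+1)$, we get
\[
T_m\le\ell(\card{S}+e)\le E\,(2m+1+T_{m+1}-T_m).
\]
That is, $T_m\le\theta(2m+1+T_{m+1})$ for $\theta=E/(E+1)$. The sequence $T_m$
is bounded, so iterating gives
\[
t_i=T_0\le\sum_{m\ge0}(2m+1)\theta^{m+1}=E(2E+1).
\]

A \emph{history} consists of an initial symbol $a$, a final symbol $b$, and a
list of at most $E(2E+1)$ pairs $(r,j)$. A pair changes the $j$th symbol of the
left side of $r$ into the $j$th symbol of its right side, and the list must
lead from $a$ to $b$ in this way. The cost of the history is the sum of $c(r)$
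over its pairs $(r,1)$. Its \emph{right sequence} $\omega'$ is the sublist of
pairs in which $j$ is not the last position of $r$. Its \emph{left sequence}
$\omega$ is the sublist of pairs with $j>1$, with each $j$ decreased by one.
There are constantly many histories.

Build a layered graph on nodes $(q,\omega)^i$. A history with $a\in D_i$ and a
transition $\delta(q,b)=q'$ give an arc from $(q,\omega)^{i-1}$ to
$(q',\omega')^i$, labeled $a$ and carrying the cost of the history. Consider
paths from $q_0$ in layer 0 to a final state in layer $n$, with empty sequences
at both ends. By the bound above, every optimal derivation from an assignment
into $L(M)$ gives such a path, with the same cost and with the assignment as
its labels.

Conversely, take such a path. Identifying corresponding entries of adjacent
histories groups the pairs into steps. By induction on $i$, the steps that
meet $[1,i]$ have a linear order that respects the first $i$ histories.
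Indeed, the steps they share with history $i+1$ are those of the common
sequence, and two linear orders that agree on their common elements have a
common extension. Performing the steps in the final order is a valid
derivation, because each position goes through its own history. Its cost is
that of the path.

The graph is acyclic and has $O(n\card{\delta})$ arcs. One forward and one
backward pass give $\mu$ and all $\mu(i,a)$.
\end{proof}

\section{Limits of Softening}
\label{limits}

The exponent in Theorem~\ref{thm:main} grows with the rules. This cannot be
avoided under the Exponential Time Hypothesis (ETH) \cite{eth}, which states
that for some $\zeta>0$, 3-SAT on $m$ variables cannot be solved in
$O(2^{\zeta m})$ time.

\begin{theorem}\label{thm:lower}
For all integers $p,K\ge1$ there is an edit system $R$ with $\ell\le7$ and
$\card{R}\le K2^{O(p)}$, containing all insertions and deletions at cost $2K$,
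with the following property. Assuming ETH, if $d_R$ can be computed in
$O(n^g)$ time on strings of total length $n$, then $g\ge\zeta pK$.
\end{theorem}
\begin{proof}
Take a formula on $m$ variables. Put $t=\lceil m/(pK)\rceil$ and $H=Kt$, and
split the variables into $H$ groups of $p$, adding unused ones if necessary. A
set of literals over one group is written as one of $4^p$ symbols, the same
symbols serving for all groups. Write each clause as its $H$ sets of literals
followed by a flag $0$. Let $w$ be the list of the clauses, between two end
markers.

Consider a finite transducer that makes one pass from left to right, writing
one symbol for each symbol read. On the left marker it leaves its state
${\sf start}$ and guesses a vector in $\{0,1\}^p$. In each clause it replaces
the first remaining set by a blank. It sets the flag of the clause to $1$ if
the guess satisfies a literal of that set, and it copies everything else. On
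the right marker it enters the state ${\sf stop}$. The transducer depends only
on $p$ and has size $2^{O(p)}$. Let $w'$ be $w$ with all sets blanked and all
flags $1$. Then $H$ passes can turn $w$ into $w'$ if and only if the formula
is satisfiable.

The alphabet of $R$ consists of the symbols of the transducer, its states
(called \emph{heads}), and \emph{pads} $\pi_K,\dots,\pi_{2K-1}$. The pad moves
are $\pi_j\mapsto\pi_{j-1}$ for $K<j<2K$, and $\pi_K\pi_K\mapsto\pi_{2K-1}$.
For each pad move $\xi\mapsto\xi'$ we take, at cost 1, the rules
\[
q\,\xi\to\xi'\,q\qquad\text{and}\qquad q\,a\,\xi\to b\,\xi'\,q'.
\]
The first is included for every state $q$, and the second for every transition
from $q$ to $q'$ that reads $a$ and writes $b$. We add all insertions and
deletions at cost $2K$. Let $\sigma$ be ${\sf start}^H$ followed by $w$, with
$2^t$ copies of $\pi_{2K-1}$ after each symbol of $w$. Let $\tau$ be $w'$, with
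one $\pi_{2K-1}$ after each symbol, followed by ${\sf stop}^H$.

Give $\pi_j$ weight $j$ and all other symbols weight 0, and let $\phi$ denote
total weight. Each rule of cost 1 lowers $\phi$ by exactly 1. An insertion or
deletion lowers it by less than its cost. Hence
$d_R(\sigma,\tau)=\phi(\sigma)-\phi(\tau)$ if and only if the rules of cost 1
alone lead from $\sigma$ to $\tau$.

Under these rules the heads move right and never pass one another. If a step
of one head is directly followed by a step of a head to its right, the two act
on disjoint substrings and can be exchanged. So we may assume that the heads
make complete passes one at a time, the rightmost first. After $iK+j$ passes,
where $i<t$ and $0\le j<K$, each transducer symbol is followed by $2^{t-i}$
copies of $\pi_{2K-1-j}$. The treatment of the pads in the next pass is
therefore possible and forced, and one $\pi_{2K-1}$ per symbol remains after
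$H$ passes. On the other symbols each head performs a pass of the transducer.
Thus the equality above holds if and only if the formula is satisfiable.

The strings have length $2^{m/(pK)}m^{O(1)}$. An $O(n^g)$ algorithm therefore
solves 3-SAT in $2^{gm/(pK)}m^{O(1)}$ time, and $g\ge\zeta pK$.
\end{proof}

When $p\ge\log K$, the bound (\ref{eq:exponent}) for these systems is $O(pK)$.
So, under ETH and for rules of bounded length, the dependence of
(\ref{eq:exponent}) on the cost $I$ and on the number of rules is tight up to a
constant factor on this family.

Neither assumption on the rules can simply be dropped. Take a finite rewriting
system with undecidable reachability \cite{post}. With unit costs, it is
undecidable whether the distance is finite, so some condition such as
admissibility is needed. If instead its rules get cost 0, and we add all
insertions and deletions at cost 1, it is undecidable whether the distance is
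0. So positive costs are needed too.

\section{Conclusion}
\label{conclusion}

We have shown that a fixed finite set of edit rules with positive integer
costs defines a polynomial-time distance as soon as it can substitute symbols,
however the rules overlap. For each such distance the soft \reg\ constraint can
be filtered by adding relaxation arcs to its graph, in time polynomial in the
instance and the allowed violation. Both results rest on the fact that an
optimal cascade has logarithmic depth.

The algorithms have not been implemented, and the general constants are large.
Theorem~\ref{thm:lower} shows that under ETH the exponent must be large for
some rules, but the rules met in rostering may behave much better. A natural
next step is to decide, for a given system, whether optimal diagrams of bounded
depth always exist. In that case Lemma~\ref{lem:shallow} gives the exact
distance in cubic time.

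\end{document}
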